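# A Scalar Proof of the Regret Comparison for Transfer Learning in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Shilton, Gupta, Rana and Venkatesh (2017) stated that source data strictly reduce both the maximum information gain and the leading constant in the GP-UCB regret bound. We give a simpler proof that compares two sums of scalars term by term and uses no matrices. It applies at every horizon and proves each strict inequality in every case where it is true, identifying the degenerate exceptions exactly. We also recover the weak-source limit with an explicit rate and correct the constant in the resulting regret bound.

## 1 Introduction

An expensive experiment is seldom the first of its kind. Measurements of a related (source) function are often on record before work on the present (target) function begins. Bayesian optimisation can use this record by including it in the Gaussian process that guides the search, and it is natural to ask whether the guarantees improve as a result.

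Without source data, Srinivas et al. (2010, 2012) bound the cumulative regret $R_T$ of GP-UCB by

$$\Pr\left\{R_T\le\sqrt{C_1\beta_T\gamma_TT}+c_0\ \ \forall T\ge1\right\}\ge1-\delta. \tag{1}$$

Here $\gamma_T$ is the maximum information gain and $C_1$ depends on the noise level. Shilton et al. (2017) analyse two transfer algorithms, Env-GP and Diff-GP. Their main result is that the transfer versions of these quantities satisfy $\tilde\gamma_T<\gamma_T$ and $\tilde C_1<C_1$. Its proof conditions a block covariance matrix and applies Minkowski's determinant inequality to the Schur complement.

We argue as follows. Information gain is a sum with one term per query, and each term increases with a least-squares prediction error. Source data supply extra predictors, so no term can grow. The total does not depend on the order of the queries, so we may list first a query that is correlated with the source. The first term then strictly falls. The choice of order reduces strictness to a question about a single unconditioned random variable.

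The contributions of this paper are:

- a matrix-free proof of both strict inequalities, with their exact equality cases,
- bounds on $\gamma_T-\tilde\gamma_T$ that are uniform in $T$, and
- a derivation of the transfer regret bound, with examples showing that our amendments to the published statements are necessary.

## 2 Background

### 2.1 Gaussian Processes

Let $\mathcal X\subset\mathbb R^n$ be compact and let $f\sim\mathrm{GP}(0,k)$, where $k$ is continuous and $k(x,x)=1$. We call two points *correlated* if $k(x,x')\ne0$.

For centred, jointly Gaussian variables $u,w_1,\dots,w_m$,

$$\operatorname{Var}(u\mid w_1,\dots,w_m)=\min_{c\in\mathbb R^m}\mathbb E\Big(u-\sum_jc_jw_j\Big)^2. \tag{2}$$

Indeed, the residual of the orthogonal projection of $u$ onto the span of the $w_j$ is uncorrelated with them, and hence independent of them. This textbook formula has two immediate consequences.

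- **(P1)** Conditioning on more variables cannot increase a variance, since the minimum is over a larger set.
- **(P2)** The variance (2) equals $\operatorname{Var}(u)$ if and only if $u$ is uncorrelated with every $w_j$, since that is when the projection is zero.

### 2.2 Bayesian Optimisation

At step $t=1,2,\dots$ the optimiser has a surrogate for $f$ with mean $\hat\mu_t$ and variance $\hat\sigma_t^2$, built from earlier data. Given a positive nondecreasing sequence $\beta_t$, GP-UCB chooses

$$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\ \hat\mu_t(x)+\sqrt{\beta_t}\,\hat\sigma_t(x).$$

It observes $y_t=f(x_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\sigma_a^2)$ and $\sigma_a>0$. The cumulative regret is $R_T=\sum_{t\le T}(\max_{\mathcal X}f-f(x_t))$.

### 2.3 Information Gain and Regret Bounds

A *design* is a fixed list $A=(x_1,\dots,x_T)\in\mathcal X^T$, with observations $y=(y_1,\dots,y_T)$. Its information gain is $\mathbb I(A)=\mathbb H(y)-\mathbb H(y\mid f)$, where $\mathbb H$ is differential entropy. Put

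$$h(v)=\tfrac12\log(1+\sigma_a^{-2}v),\qquad v_t=\operatorname{Var}(f(x_t)\mid y_{<t})\in[0,1].$$

A scalar Gaussian of variance $v$ has entropy $\frac12\log(2\pi ev)$. Given $y_{<t}$, the observation $y_t$ has variance $v_t+\sigma_a^2$. Given $f$, the observations are independent with variance $\sigma_a^2$. The chain rule for entropy therefore gives

$$\mathbb I(A)=\sum_{t=1}^Th(v_t), \tag{3}$$

as in Lemma 5.3 of Srinivas et al. (2012). The quantities in (1) are

$$\gamma_T=\max_{A\in\mathcal X^T}\mathbb I(A),\qquad C_1=\frac4{h(1)}=\frac8{\log(1+\sigma_a^{-2})}.$$

## 3 Transfer Learning in Bayesian Optimisation

Let $x_1^s,\dots,x_{N_s}^s\in\mathcal X$ be the source points. Both algorithms treat their source values as noisy readings of the target,

$$z_i=f(x_i^s)+\xi_i,\qquad \xi_i\sim\mathcal N(0,s_i),\quad s_i>0, \tag{4}$$

where the $\xi_i$ are independent of each other, of $f$ and of the target noise. The transfer information gain is defined within this model by $\tilde{\mathbb I}(A)=\mathbb H(y\mid z)-\mathbb H(y\mid f)$. Shilton et al. write the same quantity as a log-determinant. The derivation of (3) gives

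$$\tilde{\mathbb I}(A)=\sum_{t=1}^Th(\tilde v_t),\qquad\tilde v_t=\operatorname{Var}(f(x_t)\mid y_{<t},z). \tag{5}$$

Let $\tilde\gamma_T=\max_A\tilde{\mathbb I}(A)$. Both gains are continuous on $\mathcal X^T$, so the maxima are attained. By their entropy definitions, neither gain depends on the order of $A$.

The non-strict inequality $\tilde{\mathbb I}\le\mathbb I$ is well known. It is the submodularity of information gain (Krause and Guestrin, 2005), and follows because conditioning cannot increase entropy (Cover and Thomas, 2006). Desautels et al. (2012), the closest work in method, use it and study the maximum information gain after an initial batch of observations.

The content of the theorem of Shilton et al. is thus strictness. They obtain it from $|P+Q|\ge|P|+|Q|>|P|$, where $Q$ is a $T\times T$ matrix of rank at most $N_s$. For $T>N_s$ we have $|Q|=0$, so that route needs a further argument. More recently, Lin et al. (2026) have obtained faster rates with a different algorithm and an additive model.

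### 3.1 Env-GP

Env-GP (Joy et al., 2016) takes the raw source observations as the $z_i$. It accounts for the discrepancy between source and target through an inflated noise variance, $s_i=\sigma_s^2$.

### 3.2 Diff-GP

Diff-GP (Shilton et al., 2017) fits a second Gaussian process, with kernel $k$, to the difference between target and source. It forms $z_i$ by adding the estimated difference to the $i$th source observation, and sets

$$s_i=\sigma'^2+\sigma_D^2(x_i^s).$$

Here $\sigma'^2$ is the source measurement variance and $\sigma_D^2\in(0,1]$ is the current posterior variance of the difference. The $s_i$ change during the run but never exceed their initial value $\sigma'^2+1$.

### 3.3 Regret Bounds

Theorems 1–3 are numbered as in Shilton et al. (2017) and proved in Appendix A. They hold for arbitrary $s_i>0$, so they cover Env-GP and every stage of Diff-GP.

Call a design *decoupled* if its points are uncorrelated with one another and with every source point. A point is decoupled if it is so as a design of length one.

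**Theorem 1.** *Let $N_s>0$ and $T\ge1$. Then $\tilde\gamma_T<\gamma_T$, unless a decoupled design of length $T$ exists, in which case $\tilde\gamma_T=\gamma_T$.*

The exception never occurs if each point is correlated with some source point, as with the squared exponential and Matérn kernels. Shilton et al. use this condition implicitly when they take the variance given the source to be below one.

For any continuous kernel the exception disappears at large $T$. Cover $\mathcal X$ by finitely many sets, say $m$, within each of which all pairs of points are correlated. A decoupled design has at most one point in each set, so $T\le m$.

Next let $B\subseteq\mathcal X$ be nonempty and compact, and define

$$\kappa=\max_{x\in B}\operatorname{Var}(f(x)\mid z),\qquad\tilde C_1=\frac{4\kappa}{h(\kappa)}=\frac{8\kappa}{\log(1+\sigma_a^{-2}\kappa)}.$$

Here $\kappa>0$ because the source noise is nondegenerate. Shilton et al. take $B$ to be the set of queried points and use the constant $\kappa C_1$. Their constant is too small for the regret bound (Example 2), so we treat both. A constant of the same form as $\tilde C_1$ appears in Lin et al. (2026).

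**Theorem 2.** *Let $N_s>0$. Then $\kappa C_1<\tilde C_1<C_1$, unless $B$ contains a decoupled point, in which case all three are equal.*

**Theorem 3.** *Let $\eta=\frac12\sum_{i=1}^{N_s}\log(1+1/s_i)$. For every $T\ge1$,*

$$\gamma_1-\tilde\gamma_1\ \le\ \gamma_T-\tilde\gamma_T\ \le\ \eta.$$

*If $\min_is_i\to\infty$ with $N_s$ and $T$ fixed, then $\sqrt{\tilde C_1\beta_T\tilde\gamma_TT}\to\sqrt{C_1\beta_T\gamma_TT}$. The same limit holds with $\kappa C_1$ in place of $\tilde C_1$.*

These theorems compare the terms of two bounds. To conclude that the regret obeys the smaller bound, we need two further conditions.

First, $\beta_t$ must be large enough. We ask for fixed nonempty finite sets $D_t\subseteq\mathcal X$ and numbers $e_t\ge0$ with $\sum_te_t\le c_0$ such that

$$\Pr\Big\{\exists t:\max_{\mathcal X}f>\max_{D_t}f+e_t\Big\}+\sum_{t\ge1}|D_t|e^{-\beta_t/2}\le\delta. \tag{6}$$

This condition does not involve the source. For finite $\mathcal X$ it holds with $D_t=\mathcal X$, $c_0=0$ and the usual $\beta_t=2\log(|\mathcal X|\pi^2t^2/(6\delta))$. For smooth processes on convex domains, Srinivas et al. use grids $D_t$ and $e_t=t^{-2}$.

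Second, the surrogate must be *calibrated*: given the data available before step $t$, each $f(x)$ has law $\mathcal N(\hat\mu_t(x),\hat\sigma_t^2(x))$. Shilton et al. adopt this in their equations (5) and (6). For Env-GP it holds when the data follow (4). For Diff-GP it is a modelling assumption, which we inherit and do not prove.

**Corollary 4.** *Assume (6) and calibration. Compute $\tilde\gamma_T$ and $\tilde C_1$ with $s_i=\sigma_s^2$ for Env-GP or $s_i=\sigma'^2+1$ for Diff-GP, and with $B=\mathcal X$ or $B=\{x_1,\dots,x_T\}$. Then*

$$\Pr\left\{R_T\le\sqrt{\tilde C_1\beta_T\tilde\gamma_TT}+c_0\ \ \forall T\ge1\right\}\ge1-\delta. \tag{7}$$

The proof is in Appendix B. By Theorems 1 and 2, the bound (7) is never larger than (1), and it is strictly smaller at every horizon with no decoupled design.

## 4 Examples

Our statements depart from the published ones in three ways: they list the equality cases, enlarge the constant in (7), and make calibration an explicit hypothesis. The following examples justify these changes.

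**Example 1 (equality occurs).** Take $\mathcal X=[0,\pi/2]$, $k(x,x')=\cos(x-x')$ and one source point at $0$. The point $\pi/2$ is decoupled. So $\tilde\gamma_1=\gamma_1$, and $\kappa=1$ whenever $\pi/2\in B$, even though $N_s>0$.

**Example 2 ($\kappa C_1$ cannot be used in (7)).** Let $\mathcal X$ consist of two uncorrelated points and let $\sigma_a=1$. Place one source observation at each point, following (4) with variance $s$, so that $\kappa=s/(1+s)$. Given the source, the two posterior means are independent $\mathcal N(0,1-\kappa)$ variables and both posterior variances are $\kappa$. Env-GP first picks the point with the larger mean. Hence $R_1$ has the law of

$$\sqrt2\,\big(\sqrt\kappa\,Z-\sqrt{1-\kappa}\,|Z'|\big)_+$$

for independent standard normals $Z,Z'$. The event $\{Z\ge2,\ |Z'|\le\sqrt\kappa\}$ shows that $R_1\ge\sqrt{2\kappa}$ with probability at least $c\sqrt\kappa$, for an absolute constant $c>0$.

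Take $\delta=\kappa$, the usual $\beta_t$ and $c_0=0$. The proposed bound at $T=1$ is

$$\sqrt{\kappa C_1\beta_1h(\kappa)}=O\big(\kappa\sqrt{\log(1/\kappa)}\big).$$

For small $\kappa$ it fails with probability greater than $\delta$.

**Example 3 (calibration cannot simply be dropped).** On the same domain, let the source function be an independent copy of $f$, observed $m$ times at each point. For Diff-GP, $\kappa=s/(s+m)$ with $s=\sigma'^2+1$. The bound (7) at $T=1$ is $2\sqrt{\beta_1\kappa}$, which tends to zero as $m\to\infty$. But $x_1$ is independent of $f$, so $R_1$ has the law of $(\sqrt2Z)_+$. The probability that it exceeds the bound tends to $1/2$, for any fixed $\delta$.

## 5 Conclusion

Source data cannot increase any term of the information gain, and a suitable ordering makes the first term strictly smaller. This gives the comparison of Shilton et al. (2017) without determinant inequalities. It also shows that a fixed source saves only a bounded amount of information gain, however long the run. Finding conditions on the source and target under which the confidence intervals of Diff-GP are valid is a question we leave open.

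## A Proof of Theorems 1–3

**Theorem 1:** Let $A$ attain $\tilde\gamma_T$. In any ordering of $A$, (P1) gives $\tilde v_t\le v_t$, so by (3) and (5),

$$\tilde\gamma_T=\sum_th(\tilde v_t)\ \le\ \sum_th(v_t)\ \le\ \gamma_T. \tag{8}$$

If some point of $A$ is correlated with a source point, list it first. By (P2), $\tilde v_1<1=v_1$, so the first inequality in (8) is strict. For kernels without zeros this is the whole proof.

Otherwise all of $A$ is uncorrelated with the source. If two of its points are correlated with each other, list one of them last, so that $v_T<1$ by (P2). Replacing that point by $x_1^s$ raises $v_T$ to $1$, again by (P2), and leaves $v_1,\dots,v_{T-1}$ unchanged. So the second inequality in (8) is strict.

In the remaining case $A$ is decoupled. Conversely, any decoupled design has $\tilde v_t=1$ for all $t$ by (P2). Its existence gives $\tilde\gamma_T\ge Th(1)\ge\gamma_T$, and hence equality in (8). ∎

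**Theorem 2:** By (P2), $\kappa=1$ if $B$ contains a decoupled point, and then the three constants coincide. Otherwise $\kappa<1$, since the maximum over $B$ is attained. As $h$ is strictly increasing and strictly concave with $h(0)=0$, we have $\kappa h(1)<h(\kappa)<h(1)$. Dividing $4\kappa$ by each term gives $C_1>\tilde C_1>\kappa C_1$. ∎

**Theorem 3:** Fix a design $A$ and put $\Delta=\mathbb I(A)-\tilde{\mathbb I}(A)$. Every term of $\Delta=\sum_t(h(v_t)-h(\tilde v_t))$ is nonnegative, and the first is at least $\gamma_1-\tilde\gamma_1$. For the upper bound, expand $\mathbb H(y,z)$ in both orders:

$$\Delta=\mathbb H(y)-\mathbb H(y\mid z)=\mathbb H(z)-\mathbb H(z\mid y)=\frac12\sum_{i=1}^{N_s}\log\frac{\operatorname{Var}(z_i\mid z_{<i})}{\operatorname{Var}(z_i\mid z_{<i},y)}.$$

Each variance here is $s_i$ plus a conditional variance of $f(x_i^s)$, and so lies in $[s_i,s_i+1]$. Thus for every $A$,

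$$\tilde{\mathbb I}(A)+\gamma_1-\tilde\gamma_1\ \le\ \mathbb I(A)\ \le\ \tilde{\mathbb I}(A)+\eta.$$

Maximising over $A$ proves the two bounds. Applied to a one-point design attaining $\kappa$, the same inequality gives $0\le h(1)-h(\kappa)\le\eta$. If $\min_is_i\to\infty$ then $\eta\to0$, so $\tilde\gamma_T\to\gamma_T$ and $\kappa\to1$. Both $\tilde C_1$ and $\kappa C_1$ therefore tend to $C_1$. ∎

*Remark.* We allow repeated points in a design because GP-UCB may repeat a query. The proofs also apply when, as in Shilton et al., the maxima are over sets of $T$ distinct points and are taken to be attained. The only point ever inserted, $x_1^s$, is uncorrelated with the others and hence distinct from them.

## B Proof of Corollary 4

We follow the argument of Srinivas et al. (2012), adding one step for the changing noise variances of Diff-GP. Consider the inequalities

$$f(x)\le\hat\mu_t(x)+\sqrt{\beta_t}\,\hat\sigma_t(x)\quad(x\in D_t),\qquad f(x_t)\ge\hat\mu_t(x_t)-\sqrt{\beta_t}\,\hat\sigma_t(x_t).$$

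The point $x_t$ is determined by earlier data. By calibration and the Gaussian tail bound, each inequality fails with probability at most $\frac12e^{-\beta_t/2}$. There are at most $2|D_t|$ of them at step $t$. By (6), with probability at least $1-\delta$ they all hold and $\max_{\mathcal X}f\le\max_{D_t}f+e_t$, for every $t$. On this event the choice of $x_t$ gives

$$\max_{\mathcal X}f\ \le\ \hat\mu_t(x_t)+\sqrt{\beta_t}\,\hat\sigma_t(x_t)+e_t\ \le\ f(x_t)+2\sqrt{\beta_t}\,\hat\sigma_t(x_t)+e_t.$$

Now regard the realised queries as a fixed design, and compute $\tilde v_t$ with the $s_i$ of the corollary. For Env-GP, $\hat\sigma_t^2(x_t)=\tilde v_t$. For Diff-GP, $\hat\sigma_t^2(x_t)$ is the same conditional variance computed with the current $s_i$, which are no larger. In (2), the $s_i$ enter the error of a predictor only through $\sum_ic_i^2s_i$, where $c_i$ is the coefficient of $z_i$. Hence $\hat\sigma_t^2(x_t)\le\tilde v_t$ for both algorithms.

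By (P1), $\tilde v_t\le\kappa$ for $t\le T$, so concavity of $h$ gives $4\tilde v_t\le\tilde C_1h(\tilde v_t)$. By the Cauchy–Schwarz inequality and (5),

$$R_T\le\sqrt{\beta_TT\sum_{t\le T}4\tilde v_t}+c_0\le\sqrt{\tilde C_1\beta_T\tilde\gamma_TT}+c_0.\qquad∎$$
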